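# Sharp Bounds on the Existence and Number of Cupped Minima in Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the squared loss of a ReLU network with $d$ inputs and $m$ hidden neurons on $n$ samples. Sharifnassab, Salehkaleybar and Golestani constructed sub-optimal local minima with quadratic growth when $n\ge m+2d-2$ and half of the output weights are positive. We show that $n\ge m+1$ suffices, which is best possible. This holds for every sign pattern of the output weights when $d\ge4$ and $n>6d$, and for balanced signs when $n\ge2d+8$. The latter result proves their conjecture on the sample size. We also determine how many such minima there can be. For $n>6d$, every sign pattern and every width $m<n$, the largest possible number is $(\Theta(n/d))^{(d-1)m}$. For $m\ge n$ it is zero.

## 1 Introduction

A loss function has the *descent path property* if every point can be joined to a global minimum without ever raising the loss. A network with one hidden layer has this property once its width $m$ reaches the sample size $n$ (Venturi et al., 2018). This paper concerns ReLU networks below that width. The obstacles we study are *cupped minima*, around which the loss grows at least quadratically in the hidden weights. We ask when they exist and how many there can be.

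### 1.1 Background

The closest earlier work is Sharifnassab et al. (2020). For $d\ge4$, even $m\ge8+4\lfloor3/(d-3)\rfloor$ and $n\ge m+2d-2$, they construct a training set with sub-optimal cupped minima whenever exactly half of the output weights are positive. Their exponentially many minima are the permutations of a single network. Their Conjecture 1 asserts the same conclusion for $d\ge4$, $m\ge2d+4$ and $n\ge m+4$.

Li et al. (2018) obtain sub-optimal basins at every width $m<n$, but the activation function is chosen as part of their construction. Nguyen (2021) and Wang et al. (2022) prove further positive results for wide networks. For population losses, spurious minima can persist at arbitrarily large widths (Zimmermann et al., 2026; Huang et al., 2026).

Auer et al. (1995) showed that a single neuron can have exponentially many local minima in $d$, by arranging independent choices in the different coordinates. Safran and Shamir (2016) use this idea for a ReLU neuron and exploit the convexity of the loss on activation regions. Karhadkar et al. (2023) count these regions. Non-differentiable minima are analyzed by Laurent and von Brecht (2018) and Liu (2020).

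### 1.2 Our contributions

We strengthen the theorem of Sharifnassab et al. in three ways.

- **Sample size.** The requirement $n\ge m+2d-2$ becomes $n\ge\max\{m+1,\,2d+8\}$, which proves their Conjecture 1. The first term is optimal. The second is optimal up to an additive constant when $m>d$.
- **Signs.** For $n>6d$, the output weights may have any signs, and may even all be positive.
- **Number.** We construct $(\Omega(n/d))^{(d-1)m}$ minima and prove an upper bound of the same form.

Two ideas come from their paper. One is to combine linear growth transverse to the weight vectors with quadratic growth along them. The other is to balance the gradient with a few auxiliary inputs. The idea of multiplying choices across coordinates is that of Auer et al.

### 1.3 Outline

Section 2 fixes the model and Section 3 states the results. Section 4 proves the main theorem, with supporting proofs in the appendices. Section 5 discusses what remains open.

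## 2 Preliminaries

### 2.1 Model

Let $\sigma(t)=\max\{t,0\}$. A training set consists of inputs $X_1,\dots,X_n\in\mathbb R^d$ and labels $y\in\mathbb R^n$. The *activation vector* of $z\in\mathbb R^d$ is $A(z)=(\sigma(z^TX_i))_{i\le n}$. For hidden weights $w=(w_1,\dots,w_m)$ and output weights $v\in\mathbb R^m$, put
$$\hat y(w,v)=\sum_{r=1}^m v_rA(w_r),\qquad F(w,v)=\|\hat y(w,v)-y\|^2 .$$
The *residual* is $\hat y-y$. We say that $v$ has *type* $(m_+,m_-)$ if it has $m_+$ positive entries, $m_-$ negative entries and no zero entry. Standard basis vectors are denoted by $u_1,u_2,\dots$.

### 2.2 Properties of the landscape

We use the terminology of Sharifnassab et al. (2020).

**Definition 1.** A *descent path* is a continuous path in $(w,v)$ along which $F$ is non-increasing. The *descent path property* holds if such a path leads from every point to a global minimum.

**Definition 2.** A point $w$ is a *cupped minimum* of $F(\cdot,v)$ if, for some $c>0$, all $w'$ near $w$ satisfy $F(w',v)\ge F(w,v)+c\|w'-w\|^2$. It is *sub-optimal* if it does not minimize $F(\cdot,v)$ globally.

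**Lemma 1** (Sharifnassab et al., 2020, Lemma 1). *If $w$ is a sub-optimal cupped minimum of $F(\cdot,v)$ and every $w_r$ is nonzero, then no descent path leads from $(w,v)$ to a global minimum of $F$.*

## 3 Main results

**Theorem 1.** *Let $d\ge4$, $m=m_++m_-\ge1$ and $n\ge m+1$. Suppose that either*

*(a) $n>6d$, or*

*(b) $|m_+-m_-|\le1$ and $n\ge2d+8$.*

*Then there is a nonempty open set of training sets of size $n$ such that, for each of them and every $v$ of type $(m_+,m_-)$, the number of sub-optimal cupped minima of $F(\cdot,v)$ is at least*
$$\max\Big\{m_+!\,m_-!,\ \Big(\frac{n}{200d}\Big)^{(d-1)m}\Big\}.$$

If $m\ge2d+4$ and $n\ge m+4$, then $n\ge2d+8$. Part (b) therefore proves Conjecture 1 of Sharifnassab et al. The next theorem, proved in Appendix A, gives the corresponding upper bounds.

**Theorem 2.** *Fix any training set and any $v$ of type $(m_+,m_-)$, and let $p=\min\{m_+,m_-\}$.*

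*(i) If $F(\cdot,v)$ has a sub-optimal cupped minimum, then $n\ge m+1$ and $n\ge2dp/(p+1)$.*

*(ii) If $n\ge d\ge4$, then $F(\cdot,v)$ has at most $(5n/d)^{(d-1)m}$ cupped minima.*

For example, $p\ge d/2$ forces $n>2d-4$. The minima in Theorem 1 are not explained by symmetry. For fixed $d\ge4$ and $m=n-1$, the two theorems show that the largest possible number of sub-optimal cupped minima, up to permuting and rescaling neurons, is $\exp\big((d-2)n\log n+O_d(n)\big)$.

**Corollary 1.** *For $d\ge3$ and $n\ge14$, the descent path property holds for all training sets of size $n$ if and only if $m\ge n$. Under the hypotheses of Theorem 1, it fails with positive probability for independent Gaussian inputs and labels.*

## 4 Proof of the main result

Subsection 4.1 gives a sufficient condition for a cupped minimum. Subsections 4.2–4.4 prove part (a), and Subsection 4.5 proves part (b) and the corollary.

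By rescaling and permuting neurons, the number of sub-optimal cupped minima depends on $v$ only through its type. We therefore take $v\in\{\pm1\}^m$. Negating the labels exchanges the roles of $m_+$ and $m_-$.

### 4.1 Preliminaries

For $e\in\mathbb R^n$ and $z\in\mathbb R^d$, let $g_e(z)=e^TA(z)$ and $Z(z)=\{i:z^TX_i=0\}$.

**Definition 3.** Let $s=\pm1$. A nonzero vector $z$ is *$s$-pinned* for $e$ if $Z(z)$ consists of $d-1$ indices with linearly independent inputs, and
$$\sum_{i:\,z^TX_i>0}e_iX_i=-\sum_{i\in Z(z)}\gamma_iX_i\qquad\text{with }0<s\gamma_i<se_i .\tag{1}$$

Suppose $Z(z)$ is as in this definition. Its inputs span $z^\perp$, so *multipliers* $\gamma_i$ solving the equation in (1) exist exactly when $g_e(z)=0$. They are unique, and they depend continuously on the left side and on the inputs in $Z(z)$.

If $z$ is $s$-pinned, then for some $c>0$ and all $z'$ near $z$,
$$s\,g_e(z')=\sum_{i\in Z(z)}s\big(e_i\sigma(z'^TX_i)-\gamma_iz'^TX_i\big)\ge c\operatorname{dist}(z',\mathbb Rz).\tag{2}$$

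We call $w$ a *trap* if each $w_r$ is $v_r$-pinned for the residual at $w$, the vectors $A(w_r)$ are linearly independent, and $w$ does not minimize $F(\cdot,v)$ globally. The following lemmas are proved in Appendix B.

**Lemma 2.** *A trap is a sub-optimal cupped minimum. It persists, and moves continuously, under small perturbations of the training set.*

**Lemma 3.** *Suppose each $w_r$ is $v_r$-pinned for a vector $e$, the $A(w_r)$ are independent, and $v_rg_e(z)<0$ for some $r$ and $z$. Then $w$ is a trap for the labels $y=\hat y(w,v)-Te$ when $T$ is large.*

**Lemma 4.** *If a training set of size $n'$ has $N\ge1$ traps and $n\ge n'$, then some training set of size $n$ has at least $N\,(n/(6n'))^{(d-1)m}$ traps.*

The neurons of a trap are distinct, so one trap gives $m_+!\,m_-!$ traps by permutation. By Lemma 2, it suffices to construct a single training set with enough traps.

### 4.2 A geometric configuration

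We will place one family of inputs near each basis vector $u_j$. A neuron near $\pm u_k$ sees each family $j\ne k$ as a set of points on a line, and their positions can be chosen separately for each $k$. Points that are spread out provide linear independence. Points that are clustered provide many nearly equivalent choices.

**Points.** Fix $M\ge6d$ and write $M=6d+4K+\rho$ with $0\le\rho\le3$. We divide $M$ points among families $I_1,\dots,I_d$ and give each point $i$ a nominal coefficient $f_i^*$.

- Each family has a *tail* of six points, numbered $1,\dots,6$, with coefficients $(2,-2,2,-2,2,-1)$.
- There are $K$ *blocks* of four points, numbered $1,\dots,4$, with coefficients $(2,-2,2,-2)$. They are shared as evenly as possible among the families. Within a family, the blocks are listed in a fixed order and receive tags in $\mathbb Z_3\times\{+,-\}$, again as evenly as possible.
- Each of the first $\rho$ families has one *spare* point, with coefficient $0$.

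Each tag occurs at least $K_0=\lfloor K/(6d)\rfloor$ times in each family. Since $M\le6d+24d(K_0+1)$,
$$K_0+1\ge M/(30d).\tag{3}$$

**Layouts.** For $c\in\mathbb Z_3$, *layout $c$* places the points of a family on the line as follows.

- The tail occupies positions $1,\dots,6$. Its order is $(1,2,3,4,5,6)$ if $c=0$, $(3,4,1,2,5,6)$ if $c=1$, and $(5,2,3,4,1,6)$ if $c=2$.
- The blocks tagged $(c+1,\pm)$ or $(c+2,\pm)$ occupy consecutive integers ending at $0$, one block after another in their fixed order. The former have internal order $(1,2,3,4)$ and the latter $(3,4,1,2)$.
- All points of blocks tagged $(c,+)$ sit at $5$. All points of blocks tagged $(c,-)$ sit at $4$.
- The spare point, if present, sits at $9/2$ if $c=2$ and at $7$ otherwise.

For each pair $k\ne j$ choose a layout of $I_j$, so that every family receives all three layouts. This is possible because $d\ge4$. Let $x_i^k$ be the resulting position of $i\in I_j$.

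**Functionals.** Let $V$ be the space of triples $\xi=(\lambda,f,\alpha)\in\mathbb R\times\mathbb R^M\times\mathbb R^d$ with
$$\lambda+\sum_{i\in I_j}f_i=0\qquad(j=1,\dots,d).\tag{4}$$
Its dimension is $M+1$. For $\xi\in V$ define
$$h^+_{kj}(x)=\lambda x+\sum_{i\in I_j}f_i\sigma(x-x_i^k),\qquad h^-_{kj}(x)=\sum_{i\in I_j}f_i\sigma(x_i^k-x).$$
By (4), both functions have slope $\lambda+\sum_{i\in I_j:\,x_i^k<x}f_i$. For $t=(t_j)_{j\ne k}$, define linear functionals on $V$ by
$$\Phi^+_{k,t}(\xi)=\alpha_k+\sum_{j\ne k}h^+_{kj}(t_j),\qquad \Phi^-_{k,t}(\xi)=\sum_{j\ne k}h^-_{kj}(t_j).$$

A *positive site* is a triple $(+,k,t)$ in which each $t_j$ is an occupied odd position at most $5$, and at most one $t_j$ differs from $5$. A *negative site* is a triple $(-,k,t)$ in which each $t_j$ is an occupied even position at most $4$, and at most one $t_j$ differs from $4$.

Take $\lambda=-1$ and $f=f^*$. Between consecutive occupied integers up to $6$, the slopes alternate between $1$ and $-1$. Thus $h^-_{kj}$ equals $0$ at the even ones and $-1$ at the odd ones, and $h^+_{kj}$ is constant on the odd ones. We can therefore choose $\alpha^*$ so that the functionals of all sites vanish at $\xi^*=(-1,f^*,\alpha^*)$.

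**Proposition 1.** *For every integer $0\le m_-\le M/2$ there are $M$ sites, exactly $m_-$ of them negative, whose functionals are linearly independent.*

The proof is in Appendix C.

### 4.3 Constructing a landscape with cupped minima

Assume $m_-\le m_+$ and let $M=\max\{m,6d\}$. Fix sites as in Proposition 1, with signs $v_1,\dots,v_M$ and functionals $\Phi_1,\dots,\Phi_M$. The common kernel of these functionals is $\mathbb R\xi^*$. We build $M+1$ samples depending on a small $\varepsilon>0$. All limits below are as $\varepsilon\to0$.

**Data points.** First separate the coincident points. In every layout, spread the blocks at $5$ immediately to the left of $5$, and the blocks at $4$ immediately to the right of $4$. Use spacing $\sqrt\varepsilon$, and place the blocks one after another, each in the left-to-right order $(1,2,3,4)$. All other points stay where they are. Call the new positions $x_i^k(\varepsilon)$.

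Read from left to right, skipping the spare point, the nominal coefficients are now
$$2,-2,2,-2,\dots,2,-1.\tag{5}$$
The inputs are
$$X_0=(1,\dots,1),\qquad X_i=u_j-\varepsilon\sum_{k\ne j}x_i^k(\varepsilon)\,u_k\quad(i\in I_j).$$

**Weights.** A *selection* $S$ chooses, for each of the $M$ sites $(s,k,t)$ and each $j\ne k$, a point $i(j)\in I_j$ with $x^k_{i(j)}=t_j$ and $f^*_{i(j)}=2s$. For each site, at least $d-2$ of these choices are made in a cluster. By (3), there are at least $(M/(30d))^{(d-2)M}$ selections.

Given $S$, assign to the site $(s,k,t)$ the vector
$$z=s\Big(u_k+\varepsilon\sum_{j\ne k}\tau_ju_j\Big)$$
that is orthogonal to its selected inputs. The linear system for $\tau$ has matrix $I+O(\varepsilon)$ and gives $\tau_j=x^k_{i(j)}(\varepsilon)+O(\varepsilon)$. Consequently,
$$z^TX_i=\begin{cases}s\,\big(1+\varepsilon\sum_j\tau_j\big),& i=0,\\ s\,\big(1+O(\varepsilon^2)\big),& i\in I_k,\\ s\varepsilon\,\big(x^k_{i(j)}(\varepsilon)-x^k_i(\varepsilon)+O(\varepsilon)\big),& i\in I_j,\ j\ne k.\end{cases}\tag{6}$$
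Distinct positions are at least $\sqrt\varepsilon$ apart, so $Z(z)$ consists exactly of the selected points. Denote the $M$ vectors by $z_1^S,\dots,z_M^S$.

Define an isomorphism $L_\varepsilon:V\to\mathbb R^{M+1}$ by
$$(L_\varepsilon\xi)_0=\lambda,\qquad (L_\varepsilon\xi)_i=f_i+\varepsilon\alpha_j/|I_j|\quad(i\in I_j).$$
Substituting (6) and using (4) to cancel the terms of order one, we get
$$\varepsilon^{-1}A(z_r^S)^TL_\varepsilon\xi\longrightarrow\Phi_r(\xi)\qquad(\xi\in V).\tag{7}$$
Hence, for small $\varepsilon$, the vectors $A(z_r^S)$ are independent. The common kernel of the functionals on the left of (7) is spanned by a vector $\xi^S\to\xi^*$. Put $e^S=L_\varepsilon\xi^S$. Then $e^S$ is orthogonal to every $A(z_r^S)$, and $e^S\to e^*:=(-1,f^*)$.

**Labels.** Fix one selection $S_0$ and a large constant $R$, specified below. Set
$$y=\sum_{r=1}^Mv_rA(z_r^{S_0})-\varepsilon R\,e^{S_0}.$$

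### 4.4 Proving the cupped minima property

We show that every selection gives a trap of width $M$ for these labels. There are finitely many selections, so one small $\varepsilon$ serves for all of them.

**The vectors are pinned.** Let $z=z_r^S$ belong to the site $(s,k,t)$. Its selected inputs tend to the $u_j$ with $j\ne k$, so they are independent. Since $g_{e^S}(z)=0$, multipliers exist.

Consider coordinate $j\ne k$ of the left side of (1). If $s=1$, its limit is $-1$ plus the sum of the nominal coefficients to the left of $i(j)$. If $s=-1$, its limit is the sum of those to the right of $i(j)$. By (5), the limit is $-s$ in both cases. Thus $\gamma_{i(j)}\to s$, while $e^S_{i(j)}\to2s$. So $z$ is $s$-pinned for $e^S$.

**One label vector serves all selections.** The $A(z_r^S)$ and $e^S$ form a basis of $\mathbb R^{M+1}$, so we can write
$$y=\sum_rc_rv_rA(z_r^S)-\varepsilon R'e^S .$$
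Pair both expressions for $y$ with $\varepsilon^{-1}L_\varepsilon\xi$. This expands one functional on $V$ in two bases. Both bases converge to $v_1\Phi_1,\dots,v_M\Phi_M,-\Psi$, where $\Psi(\xi)=(e^*)^T(\lambda,f)$. The limit is itself a basis, because $\Psi(\xi^*)=\|e^*\|^2\ne0$.

Therefore $c_r\to1$ and $R'\to R$. The weights $w_r=c_rz_r^S$ have residual $\varepsilon R'e^S$, and each $w_r$ is $v_r$-pinned for it.

**The weights are sub-optimal.** There are at least $3d$ positive sites, so two of them have the same $k$. Call their vectors $z_1,z_2$. Replace the neurons $(c_1z_1,\,c_2z_2)$ by $(-z_1,\,(c_1+c_2)z_2)$. The output changes by
$$\Delta=A(-z_1)+c_1\big(A(z_2)-A(z_1)\big).$$
Once $c_1\le2$, equation (6) gives $\|\Delta\|\le C\varepsilon$ with $C$ independent of $R$. If $(+,k,t)$ is the site of $z_1$, the computation behind (7) gives
$$\varepsilon^{-1}(e^S)^T\Delta=\varepsilon^{-1}g_{e^S}(-z_1)\longrightarrow\Phi^-_{k,t}(\xi^*)=-(d-1).\tag{8}$$
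The loss thus changes by at most $\varepsilon^2\big(C^2-2R(d-1)+o(1)\big)$. This is negative if we fix $R>C^2$. So $w$ is a trap.

**Counting.** Suppose first that $m\ge6d$, so $M=m$. The zero set of a neuron identifies its site and its selected points. Different selections, and their sign-preserving permutations, therefore give different traps. Since $m_+!\,m_-!\ge m!/2^m\ge(m/6)^m$, we obtain at least $(m/(30d))^{(d-1)m}$ traps on $m+1$ samples. Lemma 4 now gives the claimed bound, because
$$\frac m{30d}\cdot\frac n{6(m+1)}\ge\frac n{200d}\qquad(m\ge24).$$

If $m<6d$, fix one selection and discard $6d-m$ positive neurons. At least one positive neuron remains, and $g_{e^S}$ takes a negative value by (8). Lemma 3 gives a trap on $6d+1$ samples. Lemma 4 again gives the bound, since $6(6d+1)\le200d$. This proves part (a). ∎

### 4.5 Training sets of size close to $2d$

The remaining range requires a second configuration, constructed in Appendix D.

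**Proposition 2.** *Let $d\ge3$ and $n\ge2d+8$. There are $n$ inputs in $\mathbb R^d$, a vector $e$, and $n-1$ vectors pinned for $e$ whose activation vectors are independent. Exactly $\lfloor(n-1)/2\rfloor$ of them have sign $+1$.*

For part (b), assume $m_+\le m_-$ and keep $m_+$ positive and $m_-$ negative vectors from Proposition 2. By (2), $g_e$ takes both signs, so Lemma 3 gives a trap. This suffices when $n\le6d$, and part (a) covers $n>6d$. Theorem 1 follows. ∎

For Corollary 1, the same argument with $d=3$ gives a trap whenever $n\ge14$ and $m<n$, and Lemma 1 excludes a descent path to a global minimum. For larger $d$, pad the inputs with zeros; such a path would project to one in dimension three. Conversely, Venturi et al. (2018, Corollary 8) prove the descent path property for every continuous activation when $m\ge n$. The statement on Gaussian data follows from Lemma 1 and the openness in Theorem 1. ∎

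## 5 Discussion

In the worst case, adding neurons does not gradually remove cupped minima. For $n>6d$, their number has the same form as the number of activation regions at every width up to $n-1$, and it drops to zero at width $n$. The signs of the output weights do not affect this conclusion.

Our training sets are adversarial, and we give no estimate of their probability under natural distributions. We have not optimized the constants $6$, $8$ and $200$. The best dependence on $d$ for unbalanced signs and the count for $d\le3$ are not determined here. Our proof of Conjecture 1 of Sharifnassab et al. bypasses their geometric Conjecture 2, which we do not settle.

## Appendices

### A Proof of Theorem 2

Take $v\in\{\pm1\}^m$. For part (i), let $w$ be a sub-optimal cupped minimum. Its residual $e$ is nonzero.

**The bound $n\ge m+1$.** The loss is convex along every ray from the origin, so a local minimum at $w=0$ would be global. Hence some $w_{r'}$ is nonzero. If some $w_r$ were zero, replacing $(w_r,w_{r'})$ by $(tw_{r'},(1-tv_rv_{r'})w_{r'})$ would preserve the output for small $t>0$. So all neurons are nonzero.

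Now consider rescaling the neurons. Minimality gives $e\perp A(w_r)$ for all $r$, and strictness makes the $A(w_r)$ independent. Thus $m\le n-1$.

**The bound $n\ge2dp/(p+1)$.** Form $p$ disjoint pairs $(r,r')$ with $v_r=1$ and $v_{r'}=-1$. On displacements $(\theta,\theta')$ of a pair, impose one linear condition for each sample:

- if $e_i>0$, require $\theta^TX_i=0$;
- if $e_i<0$, require $\theta'^TX_i=0$;
- if $e_i=0$, require $\mathbf 1[i\in Z(w_r)]\,\theta^TX_i=\mathbf 1[i\in Z(w_{r'})]\,\theta'^TX_i$.

Adding the directional derivatives of $F$ along $\theta$ and $-\theta$ gives $\sum_{i\in Z(w_r)}e_i|\theta^TX_i|\ge0$. Hence $\theta^TX_i=0$ for every $i\in Z(w_r)$ with $e_i\ne0$. The same holds for $\theta'$ on $Z(w_{r'})$. The third condition cancels the remaining nonlinear terms.

The output is therefore locally affine on a space of displacements of dimension at least $p(2d-n)$. Strictness makes this affine map injective, so $p(2d-n)\le n$.

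**Part (ii).** The hyperplanes $X_i^\perp$, for $X_i\ne0$, cut $\mathbb R^d$ into at most $2\sum_{j<d}\binom{n-1}j$ chambers (Cover, 1965). For $n\ge d\ge4$, this is at most $2(\mathrm en/(d-1))^{d-1}\le(5n/d)^{d-1}$. The loss is convex on each product of $m$ closed chambers, so each such product contains at most one strict local minimum. ∎

### B Proofs of Lemmas 2–4

**Lemma 2.** For $w'$ near $w$, write $w'_r=(1+a_r)w_r+\zeta_r$ with $\zeta_r\perp w_r$. Since $g_e(w_r)=0$,
$$F(w',v)-F(w,v)=2\sum_rv_rg_e(w'_r)+\|\hat y(w',v)-\hat y(w,v)\|^2 .$$
By (2), the first term is at least $c\|\zeta\|$. The change in output is $\sum_ra_rv_rA(w_r)+O(\|\zeta\|)$. By independence, the second term is at least $c'\|a\|^2-C\|\zeta\|^2$. Together these give quadratic growth.

After perturbing the data, choose $z_r$ near $w_r$ and orthogonal to the perturbed inputs indexed by $Z(w_r)$. Then *refit*: choose $(c_r)$ to minimize $\|\sum_rc_rv_rA(z_r)-y\|$. The solution is unique and continuous in the data, and it is $c_r=1$ at the original data. The new residual is orthogonal to each $A(z_r)$, so multipliers exist. The strict inequalities in (1), independence and sub-optimality all persist by continuity. ∎

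**Lemma 3.** The residual is $Te$, so only sub-optimality needs proof. Choose $\eta>0$ with $\|e+\eta v_rA(z)\|<\|e\|$. Set neuron $r$ to $T\eta z$ and all others to zero. The resulting loss is $T^2\|e+\eta v_rA(z)\|^2+O(T)$, which is below $T^2\|e\|^2$ for large $T$. ∎

**Lemma 4.** Choose $u\in\mathbb R^d$ orthogonal to no neuron of the $N$ traps. If $n<4n'$, add $n-n'$ samples $(\theta u,0)$ with $\theta>0$ small, and refit. All $N$ traps persist, which suffices.

Otherwise let $\ell=\lfloor n/(2n')\rfloor-1$, so that $\ell\ge n/(6n')$. Put $L=2\ell+2$ and
$$\kappa=(1,-2,2,\dots,-2,2,-1)\in\mathbb R^L.$$
Replace each sample by the $L$ copies $(X_i+\theta lu,\ y_i-R\kappa_l)$, $l=1,\dots,L$. Add $n-Ln'$ samples $(\theta u,0)$. At $\theta=0$, the new loss is $LF$ plus a constant.

Take one of the traps, with residual $e$. For every $r$ and every $i\in Z(w_r)$, choose a copy $l$ with $\kappa_l=2v_r$. There are $\ell^{(d-1)m}$ ways to do this. Let $z_r$ be orthogonal to its chosen copies and satisfy $u^Tz_r=u^Tw_r$, and refit. As $\theta\to0$, the weights tend to $w$, and the residual of copy $(i,l)$ tends to $e_i+R\kappa_l$.

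For $i\in Z(w_r)$, the inner product of $z_r$ with copy $l'$ is $\theta(l'-l)u^Tw_r$. So only the chosen copy vanishes, and the active copies are those on one side of it. On either side, the entries of $\kappa$ sum to $-v_r$.

By (1), the multiplier of the chosen copy therefore tends to $Rv_r+O(1)$, while its residual tends to $2Rv_r+O(1)$. The $O(1)$ terms do not depend on $R$. Taking $R$ large and then $\theta$ small makes all the neurons pinned. Independence and sub-optimality persist from $\theta=0$.

Different original traps give different limits, and different choices give different zero sets. So the new traps are distinct. ∎

### C Proof of Proposition 1

Suppose the functionals of all sites of sign $s$ vanish at $\xi$. Comparing sites that differ in one coordinate shows that $h^s_{kj}$ takes the same value at all positions allowed for that sign. If $p$ is an integer and $i$ is the only point in $(p-1,p+1)$ whose coefficient may be nonzero, with $x_i^k=p$, then
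$$h^s_{kj}(p+1)-h^s_{kj}(p-1)=2\Big(\lambda+\sum_{i'\in I_j:\ x^k_{i'}<p}f_{i'}\Big)+f_i .\tag{9}$$
Below, $f_1,f_2,\dots$ denote the coefficients of the block or tail under discussion.

**The positive functionals have rank $M$.** They vanish at $\xi^*$, whose first coordinate is nonzero. It suffices to show that if they vanish at $\xi$ and $\lambda=0$, then $\xi=0$.

Fix a family and treat its blocks in order, assuming that all earlier blocks have zero coefficients. The current block appears at nonpositive positions in two layouts, once in each internal order. In both, only earlier blocks lie to its left. By (9),
$$2f_1+f_2=0,\qquad 2(f_1+f_2+f_3)+f_4=0,$$
$$2f_3+f_4=0,\qquad 2(f_3+f_4+f_1)+f_2=0 .$$
These equations give $f_1+f_2=f_3+f_4=0$, and then all four coefficients vanish. By induction, all blocks have zero coefficients.

Layouts $0$ and $1$ now give the same four equations for the tail, so its first four coefficients vanish. In layout $2$, comparing positions $1$ and $3$ gives $f_5=0$. Comparing positions $3$ and $5$ then shows that the spare coefficient is zero. Equation (4) gives $f_6=0$. Finally, any positive site with index $k$ gives $\alpha_k=0$.

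**The negative functionals have rank at least $\lfloor M/2\rfloor$.** Let $W\subset V$ be the subspace on which $\lambda$, $\alpha$ and the spare coefficients vanish, and $f_1=f_3=0$ in every block and tail, except that $f_3$ is left free in the tail of $I_1$. Then
$$\dim W=2K+3d+1\ge\lfloor M/2\rfloor.$$
We show that the negative functionals have no common nonzero root in $W$.

At such a root, treat the blocks in order as before. Equation (9) gives
$$2(f_1+f_2)+f_3=0,\qquad 2(f_3+f_4)+f_1=0,$$
so every block vanishes. Each tail satisfies these two equations as well, and layout $2$ adds $2(f_5+f_2)+f_3=0$. With (4) and $f_1=0$, the tail must equal
$$f_3\cdot(0,-\tfrac12,1,-1,0,\tfrac12).$$
Thus only the tail of $I_1$ can be nonzero. Take $k$ for which $I_1$ has layout $0$. The negative site with this $k$ and all $t_j=4$ has value $f_5+2f_6=f_3$, so that tail vanishes too.

Now choose $m_-$ independent negative functionals. They lie in the annihilator of $\xi^*$, which the positive functionals span. Complete them to a basis of this annihilator with positive functionals. ∎

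### D Proof of Proposition 2

If $d$ is odd, put $D=d-1$ and $q_1=n-2d$. If $d$ is even, put $D=d-2$, $q_1=n-2d-2$ and $q_2=4$. In both cases $D\ge2$ is even, $q_1\ge6$, and
$$n=2D+2+\sum_{j=1}^{d-D}q_j .$$
We build a configuration in $\mathbb R^D$ and then add the remaining one or two coordinates.

**Step 1: a matrix and its inverse.** We construct a $D\times D$ matrix $B$ such that both $B$ and $C=B^{-1}$ have no zero entries and satisfy
$$0<\sum_{j:\ G_{ji}G_{jr}<0}|G_{ji}|<1\qquad(i\ne r,\ G\in\{B,C\}).\tag{10}$$
Let $J=D/2$. Choose $a>0$ small, then $\eta>0$ small, then $\varepsilon>0$ small, and put $b=\sqrt{1-a^2}$. For distinct $k,l\le J$, let
$$H=\begin{pmatrix}a&b\\ b&-a\end{pmatrix},\qquad U_{kl}=\begin{pmatrix}0&0\\-1&0\end{pmatrix}\pm\eta\begin{pmatrix}1&1\\1&1\end{pmatrix},$$
with the minus sign exactly when $(k,l)$ is $(1,2)$ or $(J,J-1)$.

Let $B_0$ have diagonal blocks $H$, blocks $\varepsilon U_{kl}$ above the diagonal, and blocks $-\varepsilon HU_{kl}H$ below it. Obtain $B$ by halving column $1$ and doubling row $D-1$.

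Since $H^2=I$, the inverse of $B_0$ has, up to $O(\varepsilon^2)$, diagonal blocks $H$, blocks $\varepsilon U_{kl}$ below the diagonal, and blocks $-\varepsilon HU_{kl}H$ above it. The matrix $C$ arises from it by halving column $D-1$ and doubling row $1$. Reversing the order of the blocks therefore gives $C$ the same form as $B$, up to $O(\varepsilon^2)$. So the following check of (10) for $B$ applies to $C$ as well.

As $\eta\to0$,
$$-HU_{kl}H\to\begin{pmatrix}ab&b^2\\-a^2&-ab\end{pmatrix}.$$
For each column of $B$, record the rows where its signs differ from $(+,-,+,-,\dots)$. For $l\ne2$, column $2l-1$ gives $\{2l\}$ and column $2l$ gives $\{2,4,\dots,2l-2\}$. Columns $3$ and $4$ give $\{1,4\}$ and $\{1\}$. These sets are distinct, which proves the lower bound in (10).

For the upper bound, entries outside the diagonal blocks contribute $O(\varepsilon)$. Every odd row is positive throughout, except row $1$ when $J\ge2$. Apart from that exception, the diagonal block contributes at most $\max\{a,b\}<1$. In the exceptional block, column $1$ contributes at most $(a+b)/2<1$. Column $2$ begins with signs $(+,-)$ and no column begins with $(-,+)$, so it contributes at most $\max\{a,b\}$. This proves (10).

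As $a\to0$, both $B$ and $C$ tend to permutation matrices with positively rescaled entries.

**Step 2: a configuration in $\mathbb R^D$.** Put $p_r=1-\sum_j\sigma(-B_{jr})$ and $p'_r=1-\sum_j\sigma(-C_{jr})$. Take the following $2D+2$ inputs, where $1\le i\le D$.

| Input | Entry of $e$ |
|---|---|
| $P_i=u_i$ | $1$ |
| $N_i=-B^Tu_i$ | $-1$ |
| $X_+=p$ | $-1$ |
| $X_-=-B^Tp'$ | $1$ |

Call the vectors $u_r$ *positive hosts* and the vectors $-Cu_r$ *negative hosts*. For small $a$, the input $X_+$ has positive inner product with every positive host and negative inner product with every negative host. The reverse holds for $X_-$.

The zero set of $u_r$ consists of the $P_i$ with $i\ne r$. Coordinate $i$ of the left side of (1) is
$$\mathbf 1[i=r]+\sum_{j:\,B_{jr}<0}B_{ji}-p_i=\mathbf 1[i=r]-1+\sum_{j:\,B_{ji}B_{jr}<0}|B_{ji}| .$$
This is $0$ for $i=r$, and by (10) it lies in $(-1,0)$ otherwise. So $u_r$ is $(+1)$-pinned. The change of weight coordinates $z\mapsto-Bz$, together with $e\mapsto-e$, exchanges the roles of $B$ and $C$. Hence $-Cu_r$ is $(-1)$-pinned.

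The matrix of activations of the hosts on the $P_i$ and $N_i$ is
$$\begin{pmatrix}I&\sigma(-C)\\ \sigma(-B)&I\end{pmatrix}.\tag{11}$$
It is invertible for small $a$.

Let $\ell(z)$ be the sum of the coordinates of $z$. Rescale each host $z$ of sign $s$ so that $\ell(z)=s$, and put $\beta=sz_1$. As $a\to0$, we have $\beta\to1$ for exactly one host of each sign, which we call *special*. For all other hosts $\beta\to0$. Fix one of these of each sign and call it *ordinary*.

**Step 3: a linear system.** For each new coordinate $j$, choose a parity-preserving permutation $\pi_j$ of $\{1,\dots,q_j\}$ that begins with $3,4,1$. Require also that $q_1\in\{\pi_1(4),\pi_1(5)\}$. A host with parameter $\beta$ has *knots*
$$x_{ji}=(1-\beta)\,i+\beta\,\pi_j^{-1}(i)\qquad(i=1,\dots,q_j).$$
For unknowns $\mu,\nu,(f_{ji})$, associate with the host the functions
$$h_j(x)=\begin{cases}-\mu x+\sum_if_{ji}\,\sigma(x-x_{ji}),&\text{for a positive host},\\ -(-1)^{q_j}\nu x+\sum_if_{ji}\,\sigma(x_{ji}-x),&\text{for a negative host}.\end{cases}$$
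For each $j$, require $h_j$ to take equal values at the following knots:

- all odd-numbered knots, for the ordinary positive host;
- all even-numbered knots, for the ordinary negative host;
- knots $3$ and $1$, for the special positive host;
- knots $4$ and $\pi_j(4)$, and also $\pi_1(6)$ when $j=1$, for the special negative host.

These are $\sum_jq_j+1$ homogeneous equations in $\sum_jq_j+2$ unknowns. We claim that, at the limiting values $\beta\in\{0,1\}$, their solution space is spanned by
$$\mu=\nu=1,\qquad f_{ji}=2(-1)^{i+1}.\tag{12}$$
This vector is a solution: the knots are equally spaced, and every $h_j$ has slopes $-1,1,-1,\dots$ from left to right.

For uniqueness, fix $j$ and drop it from the notation. For the same knots, the slopes of the negative function are those of the positive function minus
$$\kappa=-\mu+\sum_if_i+(-1)^q\nu .$$
So an equality between two successive odd knots says that the two slopes of the positive function between them sum to $0$. For even knots, the sum is $2\kappa$. With $\omega=f_1-\mu$, the ordinary equations give
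$$f_i=2(-1)^{i+1}\big(\omega+(i-2)\kappa\big)\qquad(2\le i\le q-1).$$
The first two special equations are
$$2(f_3-\mu)+f_4=0,\qquad 2(f_3+f_4-\mu)+f_1=2\kappa.\tag{13}$$

For $j=1$, equations (13) become $\omega=\mu$ and $\omega-\mu=6\kappa$. Hence $\kappa=0$ and $f_i=2(-1)^{i+1}\mu$ for $i<q$. The third special equation now reads $2(\mu+f_{\pi(4)})+f_{\pi(5)}=0$, which extends this formula to $i=q$. Then $\kappa=0$ gives $\nu=\mu$.

For $j=2$, subtract a multiple of (12) so that $\mu=\nu=0$. Then
$$(f_1,f_2,f_3,f_4)=(\omega,\,-2\omega,\,2\omega+2\kappa,\,-\omega-\kappa),$$
and (13) gives $\omega+\kappa=0$ and $\omega=0$. This proves the claim.

The limiting system thus has full row rank. For small $a$, the actual system therefore also has a one-dimensional solution space, spanned by a vector $(1,\nu,f)$ close to (12). Fix such an $a$ and this solution.

**Step 4: adding the coordinates.** Write weights as $(z,t)\in\mathbb R^D\times\mathbb R^{d-D}$, and let $\delta>0$ be small. Extend the $P_i$ and $N_i$ by zeros. In new coordinate $j$, give $X_+$ the entry $\delta$ and $X_-$ the entry $(-1)^{q_j}\delta\nu$. Add inputs $Y_{ji}$ defined by
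$$(z,t)^TY_{ji}=t_j-i\,\big(\ell(z)-z_1\big)-\pi_j^{-1}(i)\,z_1,$$
and give them the entries $\delta f_{ji}$ in $e$. There are now $n$ inputs.

A *lift* of a host $z$ of sign $s$ is a vector $(z,sx)$ in which each $x_j$ is one of the host's knots. Its inner product with $Y_{ji}$ is $s(x_j-x_{ji})$. For small $\delta$, its inner products with $X_\pm$ keep their signs.

Give every host a default lift, using knot $3$ in each coordinate if $s=1$ and knot $4$ if $s=-1$. For each non-default knot listed in Step 3, add the lift of that host obtained by changing that one coordinate to that knot. This gives $2D+\sum_jq_j+1=n-1$ vectors. The first coordinate adds $\lceil q_1/2\rceil$ positive and $\lfloor q_1/2\rfloor+1$ negative lifts. The second, if present, adds two of each sign. The signs are therefore as claimed.

At a lift, $g_e$ equals the value of the old $g_e$ at the host plus $\delta\sum_jh_j(x_j)$. By Step 3, this value is the same for all chosen lifts of a host. Since (11) is invertible, an $O(\delta)$ change in the entries of $e$ at the $P_i$ and $N_i$ makes all these values zero.

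The zero set of a lift consists of the $D-1$ old inputs and one $Y_{ji}$ for each $j$. These inputs are independent, so multipliers exist. Coordinate $t_j$ of (1) determines the multiplier of $Y_{ji}$. It is $-\delta$ times the left slope of $h_j$ at that knot if $s=1$, and $\delta$ times the right slope if $s=-1$. After division by $\delta$, this multiplier is close to $s$, while the corresponding entry of $e$ is close to $2s$. As $\delta\to0$, the other multipliers tend to those of Step 2. So every chosen lift is $s$-pinned.

It remains to prove independence. Let $e'\in\mathbb R^n$ be orthogonal to all $n-1$ activation vectors. Let $e'_\pm$ be its entries at $X_\pm$, and $f'$ its entries at the $Y_{ji}$. Comparing lifts of the same host shows that $(-\delta e'_+,\ \delta\nu e'_-,\ f')$ solves the system of Step 3.

If $e'_+=0$, this solution is zero, and then (11) gives $e'=0$. The orthogonal complement of the activation vectors thus has dimension at most one, so they are independent. ∎

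**Remark.** The only cases of the theorem of Sharifnassab et al. outside Theorem 1(b) have $m=8$ and $n\in\{2d+6,2d+7\}$. The construction above covers these too. For odd $d$, it needs only $n\ge2d+6$. For even $d$, take $q_1=n-2d$ and $q_2=2$. In the second coordinate, use the identity permutation, coefficients $(2,-2)$, default knots $1$ and $2$, and no equations. The same argument gives $n-3$ pinned vectors, whose activation vectors are already independent on the inputs other than $Y_{21}$ and $Y_{22}$.
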